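\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Optimal decay profiles of coupled systems]{Optimal decay profiles of coupled systems in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
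We determine how far the rate $n^{-1/2}$, obtained by Paunonen and Seifert for certain recurrence relations $x_k(n+1)=T_0x_k(n)+T_1x_{k-1}(n)$, can be improved over finite time intervals. We consider all such systems which are power-bounded on $\ell^p(\CC^m)$ and satisfy $1\in\sigma(T_0+T_1)$, and initial values whose spatial averages of length $L$ have norm $O(L^{-1})$. Up to constants depending on $m$, we find the fastest decay compatible with given distances of the eigenvalues of $T_0+T_1$ from $1$. It follows that, for fixed $m$, the least $K$ for which the rate $K/n$ can be sustained until time $N$ is of order $N^{1/(2m)}$. For $p=2$ it is of order $m(N^{1/(2m)}-1)$, uniformly in $m$ and $N$. By contrast, for systems which have a characteristic function and satisfy $1\notin\sigma(T_0)$ the optimal exponent of $N$ is $1/3$ in every dimension $m\ge2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

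Imagine a line of agents, one for each integer $k$, each of which repeatedly moves half of the way towards its predecessor, so that
\begin{equation}\label{eq:toy}
x_k(n+1)=\tfrac12x_k(n)+\tfrac12x_{k-1}(n),\quad k\in\ZZ,\; n\ge0.
\end{equation}
Suppose that the averages of the initial positions over $L$ consecutive agents are $O(L^{-1})$. After $n$ steps each agent has been reached by information from $n$ predecessors, and the average of their initial positions is within $O(n^{-1})$ of the origin. Yet the rule \eqref{eq:toy} guarantees only the rate $n^{-1/2}$. One might hope to do better by giving the agents velocities or other internal variables. This leads to the system
\begin{equation}\label{rec}
x_k(n+1)=T_0x_k(n)+T_1x_{k-1}(n),\quad k\in\ZZ,\; n\ge0,
\end{equation}
with states in $\CC^m$ and $m\times m$ matrices $T_0$, $T_1$. Paunonen and Seifert \cite{PauSei18} studied \eqref{rec} on $\ell^p(\CC^m)$, $1\le p\le\infty$, in the presence of a \emph{characteristic function}, that is, a rational function $\phi_T$ such that
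\begin{equation}\label{char}
T_1R(\lambda,T_0)T_1=\phi_T(\lambda)T_1,\quad\lambda\in\rho(T_0).
\end{equation}
For a particular family of such functions they proved that the rate is again $n^{-1/2}$, and that it is optimal as $n\to\infty$. This leaves room for systems which converge much faster over a very long initial period. We ask (i) what is the fastest decay available in dimension $m$, (ii) for how long can the rate $n^{-1}$ be sustained and (iii) does a characteristic function stand in the way?

We write \eqref{rec} as $x(n+1)=Tx(n)$, and we call $T$ \emph{admissible} if it is power-bounded on $\ell^p(\CC^m)$ and $1\in\sigma(T_0+T_1)$. The second condition says that \eqref{rec} has a non-zero constant solution. Decay for the initial values described above is measured by
$$d_T(n)=\|T^n(I-S)\|,\quad n\ge1,$$
where $S$ is the right shift; see Remark~\ref{rem:d}. Let $0=\gamma_0\le\dots\le\gamma_{m-1}$ be the numbers $\min\{|1-\mu|,1/2\}$, where $\mu$ runs through the eigenvalues of $T_0+T_1$, and put $\gamma_m=1$. We call these numbers the \emph{relaxation rates} of $T$. Our answer to (i) is that every admissible system satisfies
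\begin{equation}\label{eq:profile}
d_T(n)\ge\frac{c_m}{n^{1/2}}\sum_{j=1}^m\gamma_j^{1/2}e^{-C_mn\gamma_{j-1}},\quad n\ge1,
\end{equation}
and that for any prescribed relaxation rates an explicit system satisfies the reverse estimate for all $p$, with different constants depending only on $m$. An optimal system thus decays like $n^{-1/2}$ apart from at most $m-1$ sudden drops.

To answer (ii), let $K_p(m,N)$ be the infimum of $\max_{1\le n\le N}nd_T(n)$ over all admissible systems on $\ell^p(\CC^m)$. We show that $K_p(m,N)$ is of order $N^{1/(2m)}$ for each fixed $m$ and all $p$, and that
\begin{equation}\label{eq:main}
K_2(m,N)\asymp m\big(N^{1/(2m)}-1\big),\quad m\ge1,\;N\ge2,
\end{equation}
with absolute constants. The lower bound in \eqref{eq:main} holds for all $p$. As for (iii), if we require \eqref{char} and $1\in\rho(T_0)$, then the order becomes $N^{1/3}$ for each fixed $m\ge2$, and letting $m$ grow with $N$ gains at most a factor $\log N$. So a characteristic function is an obstruction already for $m=2$, where the unrestricted exponent is $1/4$.

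The closest earlier work is \cite{PauSei18}, together with its continuous-time companions \cite{PauSei17,PauSei20}; see also the survey \cite{BatSei22}. The optimality statements in these papers concern one system at a time, in the limit of large times, and are derived from resolvent growth. Here we need estimates which are uniform over all systems. The idea that internal states can accelerate averaging is familiar from lifted Markov chains \cite{ApeTic17,DiaHol00}, and it is known that memoryless averaging on a line takes quadratic time \cite{OlsTsi10}. Sarlette \cite{Sar14} showed that, for a class of symmetric iterations with known spectral bounds, one memory slot is as good as many. The criterion there is the worst spectral radius. In our problem a single rule has to be fast on all time scales up to $N$, and each further dimension improves the exponent. For limitations of dynamic feedback with respect to other performance measures, see \cite{PatYam18,TegMit19}.

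In Section~\ref{sec:lower} we prove an interlacing property for the eigenvalues of $T_0+zT_1$ and deduce \eqref{eq:profile}. In Section~\ref{sec:upper} we construct the extremal systems and find, for fixed $m$, the order of the best constant for each rate $n^{-\beta}$ with $1/2<\beta\le1$. Section~\ref{sec:uniform} contains the proof of \eqref{eq:main}, and Section~\ref{sec:char} deals with characteristic functions.

Throughout, $\CC^m$ carries the Euclidean norm and sequences are indexed by $\ZZ$. We write $\sigma(B)$, $\rho(B)$ and $r(B)$ for the spectrum, resolvent set and spectral radius of $B$, and $R(\lambda,B)=(\lambda-B)^{-1}$. Eigenvalues are counted with algebraic multiplicity. The open unit disc is $\DD$ and its boundary is $\T$. The positive constants $c$, $C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless we say otherwise, while $c_m$ and $C_m$ depend only on $m$. Expressions such as $\min\{\gamma/t,t/\gamma\}$ are taken to be zero when $\gamma=0$.

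\section{Lower bounds for general systems}\label{sec:lower}

Let $X=\ell^p(\CC^m)$, where $m\in\NN$ and $1\le p\le\infty$. Let $S(x_k)=(x_{k-1})$ and $T=T_0+T_1S$, and put $T(z)=T_0+zT_1$ for $z\in\CC$. We first explain the meaning of $d_T(n)$.

\begin{rem}\label{rem:d}
For $x\in X$ let $[x]=\sup_{L\ge1}\|\sum_{k=1}^LS^kx\|$, so that $[x]<\infty$ precisely when the Ces\`aro means of $x$ have norm $O(L^{-1})$. In this case the vectors $y_M=M^{-1}\sum_{L=1}^M\sum_{k=0}^{L-1}S^kx$ satisfy $\|y_M\|\le[x]$ and $(I-S)y_M\to x$. Since also $[(I-S)y]\le2\|y\|$ for $y\in X$, we have
$$\tfrac12d_T(n)\le\sup\big\{\|T^nx\|:[x]\le1\big\}\le d_T(n).$$
Every $x$ with $[x]<\infty$ satisfies the Ces\`aro condition of \cite[Theorem~2.7(b)]{PauSei18}, so our lower bounds apply in particular to the estimate given there.
\end{rem}

\begin{lem}\label{lem:symbol}
Let $T$ be admissible.
\begin{enumerate}
\item[\textup{(a)}] We have $r(\zeta T_0+\eta T_1)\le\max\{|\zeta|,|\eta|\}$ for all $\zeta,\eta\in\CC$.
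\item[\textup{(b)}] We have $d_T(n)\ge\frac2\pi|\theta|\,r(T(e^{i\theta}))^n$ for $|\theta|\le\pi$ and $n\ge1$.
\item[\textup{(c)}] If $K\ge1$ and $d_T(n)\le K/n$ for $1\le n\le N$, then
$$1-r(T(e^{i\theta}))\ge\frac{|\theta|}{20K},\quad\frac{5K}{N}\le|\theta|\le\pi.$$
\end{enumerate}
\end{lem}

\begin{proof}
If $F$ is a matrix polynomial and $z\in\T$, then testing on long truncations of the sequences $(z^{-k}v)$, $v\in\CC^m$, gives $\|F(z)\|\le\|F(S)\|$. This proves (b). It also shows that the powers of $\zeta T_0+\eta T_1$ are uniformly bounded for $\zeta,\eta\in\T$, and (a) follows by the maximum principle and homogeneity. For (c) take $n=\lceil5K/|\theta|\rceil$, so that $n\le N$ and $n\le10K/|\theta|$. By (b) we have $r(T(e^{i\theta}))^n\le\pi/10<e^{-1}$, and hence $1-r(T(e^{i\theta}))\ge1/(2n)$.
\end{proof}

Admissibility gives no control over $\|T_0\|$ and $\|T_1\|$, so we cannot compare $T(e^{i\theta})$ with $T(1)$ by perturbation theory. We use instead the monotonicity of the argument of a stable polynomial, the idea behind the classical Hermite--Biehler theorem. For $\lambda\in\DD$ let
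$$P_\lambda(s)=\frac{1-|\lambda|^2}{|1-\lambda e^{is}|^2}=\frac{\dd}{\dd s}\big(s-2\arg(1-\lambda e^{is})\big),\quad s\in\RR,$$
and whenever $r(T(e^{i\theta}))<1$ put
$$\nu_\theta(a,b)=\sum_{\lambda\in\sigma(T(e^{i\theta}))}\int_a^bP_\lambda(s)\,\dd s.$$

\begin{lem}\label{lem:interlace}
Suppose that $r(\zeta T_0+\eta T_1)<1$ whenever $|\zeta|,|\eta|\le1$. Then, for $a<b$ and $\theta>0$,
$$\nu_\theta(a,b)\le\nu_0(a,b+\theta)+m\theta\quad\mbox{and}\quad\nu_0(a,b)\le\nu_\theta(a-\theta,b)+m\theta.$$
\end{lem}

\begin{proof}
Choosing a continuous branch of the argument, define
$$F(s,t)=m(s+t)-2\arg\det(I-e^{is}T_0-e^{it}T_1),\quad s,t\in\RR.$$
For fixed $t$ the determinant is a polynomial in $e^{is}$ of degree at most $m$ with no zeros in the closed unit disc. It is therefore a constant multiple of a product of $m$ factors $1-\lambda e^{is}$ with $\lambda\in\DD$. Hence $F$ is increasing in $s$, and for the same reason it is increasing in $t$. Factorising $\det(I-e^{is}T(e^{i\theta}))$, we also obtain
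$$F(b,b+\theta)-F(a,a+\theta)=\nu_\theta(a,b)+m(b-a),$$
and this identity holds for $\theta=0$ as well. The two claims now follow from
\begin{align*}
F(b,b+\theta)-F(a,a+\theta)&\le F(b+\theta,b+\theta)-F(a,a),\\
F(b,b)-F(a,a)&\le F(b,b+\theta)-F(a-\theta,a).\qedhere
\end{align*}
\end{proof}

The next result shows that the spectral gap of $T(e^{i\theta})$ can be comparable to $\theta$ only when $\theta$ is near a relaxation rate. For $0<\theta\le1$ let
$$f_T(\theta)=m\theta+\sum_{j=1}^{m-1}\min\Big\{\frac{\gamma_j}{\theta},\frac{\theta}{\gamma_j}\Big\},\qquad k_T(\theta)=\#\big\{0\le j<m:\gamma_j<\theta/2\big\}.$$
Note that $k_T(\theta)\ge1$, because $\gamma_0=0$.

\begin{prp}\label{prp:gap}
There is an absolute constant $C_0$ such that, for every admissible $T$,
$$k_T(\theta)\min\bigg\{1,\frac{1-r(T(e^{i\theta}))}{\theta}\bigg\}\le C_0f_T(\theta),\quad0<\theta\le1.$$
\end{prp}

\begin{proof}
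Fix $\theta\in(0,1]$. Given $\lambda\in\DD$, let $a=|1-\lambda|$. We need three elementary estimates. The first is
\begin{equation}\label{eq:P1}
\int_\theta^{3\theta}P_\lambda(s)\,\dd s\lesssim\min\Big\{\frac a\theta,\frac\theta a\Big\}.
\end{equation}
Indeed, $1-|\lambda|^2\le2a$, and on the interval of integration $|1-\lambda e^{is}|$ is at least $\theta/3$ if $a\le\theta/4$ and at least $a/2$ if $a\ge6\theta$. In the remaining case we bound the integral by $2\pi$. The second estimate is
\begin{equation}\label{eq:P2}
\int_{-\theta}^\theta P_\lambda(s)\,\dd s\ge\frac49\quad\mbox{if }a<\theta/2.
\end{equation}
In this case $[-\theta,\theta]$ contains the interval of length $1-|\lambda|$ centred at $-\arg\lambda$, on which $|1-\lambda e^{is}|\le\frac32(1-|\lambda|)$. Thirdly, if $0\le\delta\le1$ and $1-|\lambda|\ge\delta\theta$, then
\begin{equation}\label{eq:P3}
\delta\int_{-2\theta}^\theta P_\lambda(s)\,\dd s\lesssim\theta P_\lambda(t),\quad|t|\le2\theta.
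\end{equation}
For $a\ge4\theta$ this holds because the values of $P_\lambda$ on $[-2\theta,2\theta]$ agree to within a factor $9$. For $a<4\theta$ it holds because $P_\lambda(t)\ge\delta/(36\theta)$.

Now let $\delta$ be the minimum appearing in the statement, and let $\omega\in(0,1)$ be close to $1$. By Lemma~\ref{lem:symbol}(a) we may apply Lemma~\ref{lem:interlace} to $\omega T$. With $\nu_0$ and $\nu_\theta$ referring to $\omega T$, the estimates \eqref{eq:P2} and \eqref{eq:P3} give
\begin{align*}
\delta k_T(\theta)&\lesssim\delta\nu_0(-\theta,\theta)\le\delta\nu_\theta(-2\theta,\theta)+m\theta\\
&\lesssim\nu_\theta(\theta,2\theta)+m\theta\le\nu_0(\theta,3\theta)+2m\theta.
\end{align*}
Apply \eqref{eq:P1} and let $\omega\to1$. Each eigenvalue $\mu$ of $T(1)$ with $|1-\mu|>1/2$ contributes $O(\theta)$, and the others contribute at most a constant multiple of the corresponding terms of $f_T(\theta)$.
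\end{proof}

We can now prove the first of our main results.

\begin{thm}\label{thm:lower}
Let $m\in\NN$ and $1\le p\le\infty$, and let $T$ be an admissible system on $\ell^p(\CC^m)$ with relaxation rates $\gamma_0,\dotsc,\gamma_m$. Then
$$d_T(n)\ge\frac{c_m}{n^{1/2}}\sum_{j=1}^m\gamma_j^{1/2}e^{-C_mn\gamma_{j-1}},\quad n\ge1.$$
In particular, $\liminf_{n\to\infty}n^{1/2}d_T(n)>0$.
\end{thm}

\begin{proof}
It suffices to bound $d_T(n)$ below by each term separately. Fix $n\ge1$ and $j$ with $\gamma_j>0$, and let $t=(\gamma_j/n)^{1/2}\le1$. Since $\int_0^1f_T(\theta)\theta^{-1}\,\dd\theta\le3m$, there exists $\theta\in[e^{-6C_0m}t,t]$ such that $C_0f_T(\theta)\le1/2$. By Proposition~\ref{prp:gap},
$$1-r(T(e^{i\theta}))\le C_0\theta f_T(\theta)\le1/2.$$
Moreover $\theta f_T(\theta)\le m\gamma_{j-1}+2m\theta^2/\gamma_j\le m(\gamma_{j-1}+2/n)$. As $1-x\ge e^{-2x}$ for $0\le x\le1/2$, Lemma~\ref{lem:symbol}(b) yields
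$$d_T(n)\ge\frac2\pi e^{-6C_0m}\Big(\frac{\gamma_j}{n}\Big)^{1/2}\exp\big(-2C_0m(n\gamma_{j-1}+2)\big),$$
as required. For the final statement take the least $j$ with $\gamma_j>0$.
\end{proof}

\section{Extremal systems}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} is sharp for every choice of relaxation rates. \emph{In this section all unspecified constants may depend on $m$.} Fix numbers $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{m-1}\le1/2$ and put $\gamma_m=1$. Let $e_0,\dotsc,e_{m-1}$ be the standard basis of $\CC^m$, and let $\Pi_j$ be the orthogonal projection onto the span of $e_0,\dotsc,e_{j-1}$. Define $A$ by $Ae_0=0$ and $Ae_j=(j/m)^{1/2}e_{j-1}$ for $j\ge1$, and set
$$W=\frac{A+A^*}{4},\quad V=\frac{I+W}{2},\quad\Gamma=\diag(\gamma_0,\dotsc,\gamma_{m-1}),\quad D=I-\Gamma.$$
Our system is given by the real matrices
\begin{equation}\label{eq:extremal}
T_0=(I-V)D,\qquad T_1=VD.
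\end{equation}
Since $T(1)=D$, it has the prescribed relaxation rates, and for $m=1$ it reduces to \eqref{eq:toy}. With $s=\sin(\theta/2)$ we have
$$T(e^{i\theta})=e^{i\theta/2}UD,\quad\mbox{where}\quad U=\cos(\theta/2)I+isW.$$
As $\|W\|\le1/2$, it follows that
\begin{equation}\label{eq:contr}
\|T(e^{i\theta})\|^2\le\|U\|^2\le1-\tfrac34s^2.
\end{equation}
In particular, $T$ is a contraction when $p=2$. Because the matrices are real, we may assume that $0\le\theta\le\pi$ when estimating $\|T(e^{i\theta})^n\|$.

To improve on \eqref{eq:contr} we perturb the inner product. This technique comes from the theory of hypocoercivity \cite{Vil09}, where $A$ appears, up to scaling and truncation, as the annihilation operator in the Hermite basis; compare \cite{AchArn16}. Let $Q=i(A-A^*)/2$. Then $\|Q\|\le1$ and
\begin{equation}\label{eq:comm}
i[Q,W]=-\frac14(AA^*-A^*A)=-\frac{1}{4m}I+\frac14(I-\Pi_{m-1}).
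\end{equation}
For $1\le j<m$ and $0<\varepsilon\le1/5$ let $Q_j=\Pi_{j+1}Q\Pi_{j+1}$ and $G=I+\varepsilon Q_j$, so that $\frac45I\le G\le\frac65I$. Expanding gives
$$U^*GU=G+\varepsilon s\cos(\theta/2)\,i[Q_j,W]-s^2(G-WGW).$$
Since $G-WGW\ge\frac12I$, $\|[Q_j,W]\|\le1$ and $1-\cos(\theta/2)\le s^2$, we obtain
\begin{equation}\label{eq:UGU}
U^*GU\le G+\varepsilon s\,i[Q_j,W]-\tfrac14s^2I,\quad0\le\theta\le\pi.
\end{equation}
Finally, let
$$g(t)=\max_{1\le j\le m}\min\{\gamma_j,t^2/\gamma_j\},\quad t\ge0.$$
Then $\min\{1,t^2\}\le g(t)\le t$ and $g(t)\le g(2t)\le4g(t)$. If $\gamma_{j-1}<t\le\gamma_j$, then $g(t)=\max\{\gamma_{j-1},t^2/\gamma_j\}$.

\begin{lem}\label{lem:decay}
For the system \eqref{eq:extremal} we have $\|T(e^{i\theta})^n\|\le2e^{-cng(|\theta|)}$ for all $|\theta|\le\pi$ and $n\ge0$.
\end{lem}

\begin{proof}
Let $0<\theta\le\pi$, so that $s\ge\theta/\pi$. We treat each term in the definition of $g$ separately. The term $j=m$ is covered by \eqref{eq:contr}, so suppose that $1\le j<m$ and $\gamma_j>0$. Since $W$ is tridiagonal, \eqref{eq:comm} shows that $\Pi_ji[Q_j,W]\Pi_j=-(4m)^{-1}\Pi_j$. By the Cauchy--Schwarz inequality,
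$$i[Q_j,W]\le-\frac1{8m}I+10m(I-\Pi_j)\le-\frac1{8m}I+\frac{10m}{\gamma_j}\Gamma.$$
Next, $DQ_jD-Q_j=-\Gamma Q_jD-Q_j\Gamma$ and $\|Q_j\Gamma x\|^2\le\gamma_j\langle\Gamma x,x\rangle$ for $x\in\CC^m$. Hence
$$\varepsilon\big|\langle(DQ_jD-Q_j)x,x\rangle\big|\le\tfrac12\langle\Gamma x,x\rangle+2\varepsilon^2\gamma_j\|x\|^2.$$
Combining these estimates with \eqref{eq:UGU} and with $\frac14I\le D^2\le I-\Gamma$, we find that
$$DU^*GUD\le G-\Big(\frac12-\frac{10m\varepsilon s}{\gamma_j}\Big)\Gamma-\Big(\frac{\varepsilon s}{32m}-2\varepsilon^2\gamma_j\Big)I.$$
For $\varepsilon=(128m)^{-1}\min\{\gamma_j/s,s/\gamma_j\}$ the right-hand side is bounded above by $(1-\varepsilon s/(80m))G$. Since $\varepsilon s\gtrsim\min\{\gamma_j,\theta^2/\gamma_j\}$, the result follows by iteration.
\end{proof}

For $p\ne2$ we need to estimate the Wiener norm $\|F\|_\W=\sum_k\|F_k\|$ of matrix functions $F(\theta)=\sum_kF_ke^{ik\theta}$, which dominates the norm of $\sum_kF_kS^k$ on every $\ell^p(\CC^m)$. We use the Carlson--Beurling inequality, as is customary for difference schemes \cite{BreTho75}. Suppose that $F$ is a $C^1$-function on the circle which is supported where $|\theta|\le2t$, with $0<t\le2$. If $\|F(\theta)\|\le a$ and $\|(e^{-ik_0\theta}F(\theta))'\|\le ab/t$ for all $\theta$, where $k_0\in\ZZ$ and $b\ge1$, then
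\begin{equation}\label{eq:CB}
\|F\|_\W\lesssim ab^{1/2}.
\end{equation}
To see this, split the sum at $|k-k_0|=2b/t$ and apply the Cauchy--Schwarz inequality and Parseval's identity to each part. The point of the next result is that its constants do not depend on the relaxation rates.

\begin{prp}\label{prp:wiener}
Consider the system \eqref{eq:extremal}. Let $0<t\le2$ and $n\ge1$, and let $\chi$ be a $C^1$-function on the circle with $|\chi|\lesssim1$ and $|\chi'|\lesssim1/t$.
\begin{enumerate}
\item[\textup{(a)}] If $\chi$ is supported where $t/2\le|\theta|\le2t$, then $\|\chi T(e^{i\theta})^n\|_\W\lesssim e^{-cng(t)}$.
\item[\textup{(b)}] If $\chi$ is supported where $|\theta|\le2t$, and $t<c\gamma_*$ for the smallest non-zero relaxation rate $\gamma_*$, then $\|\chi T(e^{i\theta})^n\|_\W\lesssim(1+nt^2/\gamma_*)^{1/2}$.
\end{enumerate}
\end{prp}

\begin{proof}
(a) Let $\eta\in(0,1/4)$ be a small constant depending only on $m$. Suppose first that $\gamma_{j-1}<\eta t$ and $t<\eta\gamma_j$ for some $j$ with $1\le j\le m$. Put $\delta=g(t)/t=\max\{\gamma_{j-1}/t,t/\gamma_j\}$, so that $t\le\delta<\eta$. For $t/8\le|w|\le4t$ consider
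$$B(w)=\frac{T(1+w)-I}{w}=VD-\frac{\Gamma}{w}$$
as a block matrix with respect to $\Ran(\Pi_j)\oplus\Ker(\Pi_j)$. Its upper left block is $V_j+O(\delta)$, where $V_j$ is the corresponding block of $V$, and its off-diagonal blocks are $O(1)$. If $|\zeta|\le2$ and $\eta$ is small, the lower right block of $\zeta-B(w)$ has an inverse of norm $O(\delta)$. The matrix $V_j$ depends only on $j$ and $m$, and it is real, symmetric and tridiagonal with non-zero entries next to the diagonal. It therefore has simple eigenvalues $v_1,\dotsc,v_j\in[1/4,3/4]$. Surround these by fixed small disjoint circles. For small $\eta$, taking Schur complements shows that on these circles
$$R(\zeta,B(w))=\big(R(\zeta,V_j)\oplus0\big)+O(\delta).$$
By contour integration $B(w)$ has simple eigenvalues $\zeta_\ell(w)=v_\ell+O(\delta)$, $1\le\ell\le j$, with spectral projections $E_\ell(w)=O(1)$ whose sum is $E(w)=\Pi_j+O(\delta)$. These functions are holomorphic in $w$. Cauchy's estimates give $\zeta_\ell'(w)=O(\delta/t)$ and $E_\ell'(w)=O(1/t)$ for $t/4\le|w|\le2t$.

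Now let $w=e^{i\theta}-1$ with $t/2\le|\theta|\le2t$. The eigenvalues $\lambda_\ell(\theta)=1+w\zeta_\ell(w)$ of $T(e^{i\theta})$ satisfy $\lambda_\ell'/\lambda_\ell=iv_\ell+O(\delta)$, and $|\lambda_\ell|\le e^{-cg(t)}$ by Lemma~\ref{lem:decay}. Applying \eqref{eq:CB} with $k_0=\lfloor nv_\ell\rfloor$ gives
\begin{equation}\label{eq:slow}
\|\chi\lambda_\ell^nE_\ell\|_\W\lesssim(1+ng(t))^{1/2}e^{-cng(t)},\quad1\le\ell\le j.
\end{equation}
If $j=m$ then $E=I$. Otherwise every $x$ in the invariant subspace $\Ker(E)$ satisfies $\|\Pi_jx\|\lesssim\delta\|x\|$, and hence, for small $\eta$,
$$\|T(e^{i\theta})x\|^2\le\|Dx\|^2\le(1-\gamma_j/2)\|x\|^2\le e^{-2t}\|x\|^2.$$
Thus $T(e^{i\theta})^n(I-E)=O(e^{-nt})$. Writing this function as $(I-E)T(e^{i\theta})^n(I-E)$ and using the product rule, we see that its derivative is $O((n+1/t)e^{-nt})$. By \eqref{eq:CB},
\begin{equation}\label{eq:fast}
\|\chi T(e^{i\theta})^n(I-E)\|_\W\lesssim(1+nt)^{1/2}e^{-nt}.
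\end{equation}
Since $g(t)\le t$, the claim follows from \eqref{eq:slow} and \eqref{eq:fast}, with a smaller value of $c$.

If there is no such $j$, then $\eta\gamma_j\le t\le\gamma_j/\eta$ for some $j\ge1$, and so $g(t)\ge\eta t$. By Lemma~\ref{lem:decay} and the product rule, the derivative of $T(e^{i\theta})^n$ is $O(ne^{-cng(t)})$ on the support of $\chi$. The claim then follows from \eqref{eq:CB} with $k_0=0$ and $b=1+nt\lesssim1+ng(t)$.

(b) Let $j$ be the least index with $\gamma_j>0$, and suppose that $t<\eta\gamma_j$. Since $\Gamma\Pi_j=0$, the estimates for $B(w)$ now hold for all $0<|w|\le4t$. The bounded functions $\zeta_\ell$ and $E_\ell$ extend holomorphically to $w=0$, and Cauchy's estimates apply for $|w|\le2t$. We repeat the above argument, using only that $|\lambda_\ell|\le1$. This gives \eqref{eq:fast}, and \eqref{eq:slow} without the exponential factor. As $g(t)=t^2/\gamma_*$, the proof is complete.
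\end{proof}

\begin{thm}\label{thm:upper}
Let $m\in\NN$, $0=\gamma_0\le\dots\le\gamma_{m-1}\le1/2$ and $\gamma_m=1$. For every $p$ with $1\le p\le\infty$ the system \eqref{eq:extremal} is admissible on $\ell^p(\CC^m)$, has relaxation rates $\gamma_0,\dotsc,\gamma_m$ and satisfies
$$d_T(n)\le\frac{C_m}{n^{1/2}}\sum_{j=1}^m\gamma_j^{1/2}e^{-c_mn\gamma_{j-1}},\quad n\ge1.$$
\end{thm}

\begin{proof}
Take a standard dyadic partition of unity $(\chi_t)$ on $0<|\theta|\le\pi$, indexed by $t=2,1,\frac12,\dotsc$, with each $\chi_t$ as in Proposition~\ref{prp:wiener}(a). Given a large $n$, choose a dyadic $t_*\asymp n^{-1/2}$. Applying part (b) of the proposition to $1-\sum_{t>t_*}\chi_t$ and part (a) to the remaining terms, we obtain
$$\|T^n\|\lesssim\gamma_*^{-1/2}+\sum_{t>t_*}e^{-cnt^2}\lesssim\gamma_*^{-1/2}.$$
So $T$ is admissible. Next apply part (a) to the functions $t^{-1}(1-e^{i\theta})\chi_t$. Since $g(2)=g(1)$, this gives
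$$d_T(n)\lesssim\sum_{t\le1}te^{-cng(t)}\le\sum_{j=1}^me^{-cn\gamma_{j-1}/2}\sum_{\gamma_{j-1}<t\le\gamma_j}te^{-cnt^2/(2\gamma_j)},$$
where $t$ runs through dyadic values. The inner sum is $O((\gamma_j/n)^{1/2})$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} reduce questions about optimal decay in a fixed dimension to the choice of $m-1$ numbers. We illustrate this for power rates.

\begin{cor}\label{cor:beta}
Let $m\in\NN$, $1\le p\le\infty$ and $1/2<\beta\le1$, and define $\kappa$ by $\kappa^{-1}=2\sum_{j=1}^m(2\beta-1)^{-j}$. Then
$$\inf_T\max_{1\le n\le N}n^\beta d_T(n)\asymp N^\kappa,\quad N\ge1,$$
where $T$ ranges over the admissible systems on $\ell^p(\CC^m)$ and the constants depend only on $m$ and $\beta$. In particular, $c_mN^{1/(2m)}\le K_p(m,N)\le C_mN^{1/(2m)}$.
\end{cor}

\begin{proof}
Let $b=2\beta-1$, and suppose that $d_T(n)\le Kn^{-\beta}$ for $1\le n\le N$. Let $j_0$ be the least index with $\gamma_{j_0}\ge1/N$, and put $t_{j_0-1}=N$ and $t_j=1/\gamma_j$ for $j\ge j_0$. Theorem~\ref{thm:lower} with $n=\lceil t_{j-1}\rceil$ gives $t_{j-1}^b\le CK^2t_j$ for $j_0\le j\le m$. Since $t_m=1$, it follows first that $CK^2\ge1$ and then, by iteration, that $N\le(CK^2)^{1/(2\kappa)}$.

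Conversely, let $K=2N^\kappa$, $t_m=1$ and $t_{j-1}=(K^2t_j)^{1/b}$ for $1\le j\le m$. Then $t_{j-1}\ge4t_j$ and $t_0\ge N$. Take $\gamma_j=1/t_j$ for $1\le j\le m$ in Theorem~\ref{thm:upper}. For $n\le N$ this gives $n^\beta d_T(n)\lesssim\sum_{j=1}^m(t_{j-1}^b/t_j)^{1/2}=mK$.
\end{proof}

\section{From fixed to growing dimension}\label{sec:uniform}

We now determine how the constant in the case $\beta=1$ depends on the dimension. \emph{From here on unspecified constants are again absolute.} We begin with an estimate which does not involve $m$ at all. It is in the spirit of Bode's sensitivity integral (see \cite{PatYam18} for a version for strings of agents) and of the logarithmic integral in the Paley--Wiener theorem.

\begin{lem}\label{lem:log}
If $T$ is admissible, then
\begin{equation}\label{eq:bode}
\int_{-\pi}^\pi\frac{-\log r(T(e^{i\theta}))}{|1-e^{i\theta}|^2}\,\dd\theta\le\frac\pi2.
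\end{equation}
Consequently $d_T(1)\gtrsim1$ and $\max_{1\le n\le N}nd_T(n)\gtrsim\log N$ for $N\ge2$.
\end{lem}

\begin{proof}
By Vesentini's theorem \cite{Ves68}, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Thus $u(z)=\log r(T(z))$ is subharmonic on $\CC$, and by Lemma~\ref{lem:symbol}(a) we have $u(1)=0$ and $u(z)\le\log^+|z|$. Given $M>0$, let $v$ be the Poisson integral of the continuous function $\min\{-u,M\}$ on $\T$, extended to $\CC$ by $v(z)=v(1/\bar z)$. The function $u+v-\log^+|\cdot|$ is bounded above, subharmonic off $\T$ and non-positive on $\T$, so it is non-positive everywhere. The mean value inequality for $w\mapsto u(e^w)$ on the circle $|w|=\varepsilon$ therefore gives
$$0\le\frac\varepsilon\pi-\frac1\pi\int_{-\pi/2}^{\pi/2}v\big(\exp(-\varepsilon e^{it})\big)\,\dd t.$$
Insert the Poisson formula, divide by $\varepsilon$ and note that $1-|\exp(-\varepsilon e^{it})|^2\sim2\varepsilon\cos t$ as $\varepsilon\to0$. By Fatou's lemma,
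$$\frac2\pi\int_{-\pi}^\pi\frac{\min\{-u(e^{i\theta}),M\}}{|1-e^{i\theta}|^2}\,\dd\theta\le1,$$
and \eqref{eq:bode} follows on letting $M\to\infty$.

By Lemma~\ref{lem:symbol}(b) we have $r(T(e^{i\theta}))\le d_T(1)$ for $\pi/2\le|\theta|\le\pi$, so \eqref{eq:bode} forces $d_T(1)\gtrsim1$. Now let $K=\max\{1,\max_{n\le N}nd_T(n)\}$, so that $K\lesssim\max_{n\le N}nd_T(n)$. Lemma~\ref{lem:symbol}(c) and \eqref{eq:bode} give $\log(\pi N/(5K))\le5\pi K$, and hence $K\gtrsim\log N$.
\end{proof}

For the upper bound we place the relaxation rates in geometric progression, much as Newman \cite{New64} placed the nodes in his rational approximation of $|x|$. A single perturbed inner product then serves for all $\theta\in[0,\pi]$.

\begin{prp}\label{prp:geometric}
Let $m\in\NN$ and $q\ge2$, and let $\gamma_j=q^{j-m}$ for $1\le j\le m$. Then on $\ell^2(\CC^m)$ the system \eqref{eq:extremal} satisfies $nd_T(n)\lesssim mq^{1/2}$ for $1\le n\le q^m$.
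\end{prp}

\begin{proof}
By Plancherel's theorem $d_T(n)=\sup_{0\le\theta\le\pi}2s\|T(e^{i\theta})^n\|$, where $s=\sin(\theta/2)$. For $m=1$ the result follows from \eqref{eq:contr}, so let $m\ge2$. Take $\varepsilon=1/(5q^{1/2})$ and $j=m-1$ in \eqref{eq:UGU}, so that $G=I+\varepsilon Q$. Using \eqref{eq:comm} and $\varepsilon s-s^2\le\varepsilon^2/4\le\gamma_{m-1}$, we obtain
$$U^*GU\le G-\frac{\varepsilon s}{4m}I+\frac14\Gamma.$$
The only non-zero entries of $DQD-Q$ are in the positions $(j-1,j)$ and $(j,j-1)$, and they have modulus at most $(j/m)^{1/2}\gamma_j$. Since $4\varepsilon^2\gamma_j\le\gamma_{j-1}/4$ for $j\ge2$, it follows that for $x\in\CC^m$
\begin{align*}
\varepsilon\langle(DQD-Q)x,x\rangle&\le\sum_{j=1}^{m-1}\Big(\frac{\gamma_j}{4}|x_j|^2+\frac{4\varepsilon^2j\gamma_j}{m}|x_{j-1}|^2\Big)\\
&\le\frac12\langle\Gamma x,x\rangle+\frac{4\varepsilon^2\gamma_1}{m}\|x\|^2.
\end{align*}
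Recalling that $\frac14I\le D^2\le I-\Gamma$, we conclude that if $s\ge128\varepsilon\gamma_1$ then
$$DU^*GUD\le G-\frac{\varepsilon}{16m}(s-64\varepsilon\gamma_1)I\le\Big(1-\frac{\varepsilon s}{40m}\Big)G.$$
In this range $\|T(e^{i\theta})^n\|\le2\exp(-n\varepsilon s/(80m))$, and for smaller $s$ we have $\|T(e^{i\theta})^n\|\le1$. Hence
$$d_T(n)\lesssim\varepsilon\gamma_1+\frac{m}{\varepsilon n}\lesssim q^{1/2-m}+\frac{mq^{1/2}}{n},$$
which proves the result.
\end{proof}

\begin{thm}\label{thm:uniform}
There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $N\ge2$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] For $1\le p\le\infty$ we have $K_p(m,N)\ge cm(N^{1/(2m)}-1)$.
\item[\textup{(b)}] We have $K_2(m,N)\le Cm(N^{1/(2m)}-1)$, and this bound is achieved by a contraction with real matrices $T_0$, $T_1$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $T$ be admissible, let $K'=\max_{n\le N}nd_T(n)$ and put $K=\max\{K',m\}$. We claim that
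\begin{equation}\label{eq:claim}
N^{1/(2m)}\lesssim K/m.
\end{equation}
This suffices if $K'\ge m$. If $K'<m$, then \eqref{eq:claim} gives $N^{1/(2m)}\lesssim1$, so that $m(N^{1/(2m)}-1)\lesssim\log N$, and we conclude by Lemma~\ref{lem:log}.

Let $\theta_0=5K/N$. If $\theta_0\ge1$ then $N\le5K\le(5K/m)^{2m}$, so we may assume that $\theta_0<1$. By Lemma~\ref{lem:symbol}(c) and Proposition~\ref{prp:gap},
\begin{equation}\label{eq:kf}
k_T(\theta)\lesssim Kf_T(\theta),\quad\theta_0\le\theta\le1.
\end{equation}
Put $b_j=\max\{\gamma_j,\theta_0\}$ for $1\le j\le m$. For $\theta\ge\theta_0$, replacing $\gamma_j$ by $b_j$ in the definition of $f_T(\theta)$ can only increase its value. Taking $\theta=\theta_0$ in \eqref{eq:kf} therefore gives $b_1/\theta_0\lesssim mK$.

For $1\le j<m$ let $q_j=b_{j+1}/b_j$, and let $J$ be the set of those $j$ for which $q_j>4$. If $j\in J$ and $\theta=(b_jb_{j+1})^{1/2}$, then $k_T(\theta)\ge j+1$ and $f_T(\theta)\le w_jq_j^{-1/2}$, where
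$$w_j=\sum_{\ell=1}^j\frac{b_\ell}{b_j}+\sum_{\ell=j+1}^{m-1}\frac{b_{j+1}}{b_\ell}+mb_{j+1}.$$
Thus \eqref{eq:kf} yields $q_j\lesssim(Kw_j/(j+1))^2$ for $j\in J$. As $j$ increases through $J$, both $b_j$ and $b_{j+1}$ grow by a factor of at least $4$ at each step. Summing geometric series for each fixed $\ell$, and for the last term, we find that $\sum_{j\in J}w_j\le4m$. Hence $\prod_{j\in J}w_j\le e^{4m}$. For $j\notin J$ we have $q_j\le4\le(2K/(j+1))^2$, because $K\ge m$. Since $b_m=1$, it follows that
$$\frac{N}{5K}=\frac{b_1}{\theta_0}\prod_{j=1}^{m-1}q_j\le\frac{C^mK^{2m-1}}{(m!)^2},$$
and \eqref{eq:claim} follows from $m!\ge(m/e)^m$.

(b) If $m\le\log_2N$, apply Proposition~\ref{prp:geometric} with $q=N^{1/m}\ge2$ and note that $q^{1/2}\lesssim q^{1/2}-1$. If $m>\log_2N$, take the system just obtained in dimension $\lfloor\log_2N\rfloor$ and enlarge its matrices by zero rows and columns. This gives $K_2(m,N)\lesssim\log N\le2m(N^{1/(2m)}-1)$.
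\end{proof}

\begin{rem}
For $p=2$ the best constant over all dimensions is thus of order $\log N$, and to reach it a dimension of order $\log N$ is both necessary and sufficient. We do not know whether part (b) holds with an absolute constant for $p\ne2$; Corollary~\ref{cor:beta} gives it with a constant depending on $m$.
\end{rem}

\section{Systems with a characteristic function}\label{sec:char}

We end by returning to the structural assumption made in \cite{PauSei18}. Define $K_p^\phi(m,N)$ in the same way as $K_p(m,N)$, but with the infimum taken only over admissible systems which satisfy \eqref{char} and $1\in\rho(T_0)$.

Let $T$ be such a system, so that in particular $T_1\ne0$. For $\lambda\in\rho(T_0)$ the non-zero matrix $B_\lambda=T_1R(\lambda,T_0)$ satisfies
\begin{equation}\label{eq:factor}
B_\lambda^2=\phi_T(\lambda)B_\lambda\quad\mbox{and}\quad\lambda-T(z)=(I-zB_\lambda)(\lambda-T_0).
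\end{equation}
Hence $\lambda\in\sigma(T(z))$ if and only if $z\phi_T(\lambda)=1$; compare \cite[Theorem~2.2]{PauSei18}. It follows that $\phi_T(1)=1$ and, by continuity, that
\begin{equation}\label{eq:eig}
\lambda\in\sigma\big(T(1/\phi_T(\lambda))\big)
\end{equation}
for every $\lambda\in\CC$ at which the rational function $\phi_T$ is finite and non-zero.

\begin{rem}\label{rem:special}
The main theorem of \cite{PauSei18} concerns the functions $\phi_T(\lambda)=\alpha^k(\lambda-1+\alpha)^{-k}$ with $\alpha\in(0,1)$ and $k\in\NN$. For these \eqref{eq:eig} shows that $1-\alpha+\alpha e^{i\theta/k}$ is an eigenvalue of $T(e^{i\theta})$, so $r(T(e^{i\theta}))^2\ge1-\theta^2/4$. Taking $\theta=n^{-1/2}$ in Lemma~\ref{lem:symbol}(b) gives $d_T(n)\ge\frac12n^{-1/2}$ for all $n\ge1$. Within this family, therefore, the rate cannot be improved even temporarily.
\end{rem}

Other characteristic functions do allow an improvement. The following example is a one-sided version of the persistent random walk used by Diaconis, Holmes and Neal \cite{DiaHol00}.

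\begin{prp}\label{prp:walk}
Let $1\le p\le\infty$ and $0<\gamma\le1/4$, and let
$$T_0=\begin{pmatrix}1-\gamma&\gamma\\0&0\end{pmatrix}\quad\mbox{and}\quad T_1=\begin{pmatrix}0&0\\\gamma&1-\gamma\end{pmatrix}.$$
Then $T$ is admissible on $\ell^p(\CC^2)$, satisfies \eqref{char} and $1\in\rho(T_0)$, and
$$nd_T(n)\lesssim\gamma^{-1}+(\gamma n)^{1/2},\quad n\ge1.$$
\end{prp}

\begin{proof}
The matrix $T_1$ has rank one, so \eqref{char} holds, and clearly $1\in\sigma(T(1))\setminus\sigma(T_0)$. Label the coordinates of $\CC^2$ by $0$ and $1$. Let $b_0,b_1,\dotsc$ be the Markov chain on $\{0,1\}$ which starts at a given $b_0$ and changes state with probability $\gamma$ at each step. Coordinate $b_0$ of $(T^nx)_k$ is the expectation of coordinate $b_n$ of $x_{k-Z}$, where $Z=b_0+\dots+b_{n-1}$. In particular, $T$ is power-bounded.

Let $f$ be the number of changes of state up to time $n$, which is binomial with parameters $n$ and $\gamma$. Condition on a value of $f$ with $1\le f\le n/2$. This determines $b_n$. The lengths of the runs in $b_0,\dotsc,b_n$ form a uniformly distributed composition of $n+1$ into $f+1$ parts, and $Z+b_n$ is the sum of $a$ specified parts, where $|a-(f+1)/2|\le1/2$. Hence $Z+b_n$ has the negative hypergeometric distribution
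$$\pi(k)=\binom{k-1}{a-1}\binom{n-k}{f-a}\Big/\binom nf,\quad a\le k\le n-f+a.$$
This distribution is log-concave, with variance
$$\frac{a(f+1-a)(n+1)(n-f)}{(f+1)^2(f+2)}\gtrsim\frac{n^2}{f}.$$
By \cite[Theorem~1.1]{BobMar20}, the largest atom of a log-concave distribution on $\ZZ$ with variance $v$ is at most $2(1+4v)^{-1/2}$. Since $\pi$ is unimodal,
$$\sum_{k\in\ZZ}|\pi(k)-\pi(k-1)|=2\max_{k\in\ZZ}\pi(k)\lesssim f^{1/2}/n.$$
The event $f=0$ has probability at most $e^{-\gamma n}$, and by Chebyshev's inequality the event $f>n/2$ has probability at most $4/n$. Averaging over $f$ and applying Young's inequality to each matrix entry of $T^n(I-S)$, we obtain $d_T(n)\lesssim e^{-\gamma n}+n^{-1}+(\gamma/n)^{1/2}$. The result follows.
\end{proof}

Our last theorem shows that this two-dimensional example is optimal up to a logarithmic factor, however many dimensions are allowed.

\begin{thm}\label{thm:char}
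There are absolute constants $c,C>0$ such that, for $1\le p\le\infty$, $m\ge2$ and $N\ge2$,
$$\frac{cN^{1/3}}{\min\{m^{1/3},\log N\}}\le K_p^\phi(m,N)\le CN^{1/3}.$$
\end{thm}

\begin{proof}
For the upper bound take $\gamma=N^{-1/3}/4$ in Proposition~\ref{prp:walk} and enlarge the matrices by zero rows and columns.

For the lower bound, let $T$ be an admissible system satisfying \eqref{char} and $1\in\rho(T_0)$, and suppose that $d_T(n)\le K/n$ for $1\le n\le N$. Since $d_T(1)\gtrsim1$ we may assume that $K\ge1$. We may also assume that $\theta_0=5K/N\le1$, as otherwise there is nothing to prove. With $\delta=1/(20K)$, Lemma~\ref{lem:symbol}(c) gives
\begin{equation}\label{eq:gapchar}
r(T(e^{i\theta}))\le1-\delta|\theta|,\quad\theta_0\le|\theta|\le\pi.
\end{equation}

We first show that $N\lesssim mK^3$. This is clear if $m\theta_0>1/4$, so suppose that $m\theta_0\le1/4$. By \eqref{eq:factor}, for $z=e^{i\theta}\ne1$ we have
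$$R(1,T(z))=R(1,T_0)\Big(I+\frac{z}{1-z}B_1\Big),\qquad\frac z{1-z}=-\frac12+\frac i2\cot\frac\theta2.$$
It follows that
$$H(\theta)=\sum_{\lambda\in\sigma(T(e^{i\theta}))}\frac{1-|\lambda|^2}{|1-\lambda|^2}=2\re\tr R(1,T(e^{i\theta}))-m$$
is an affine function of $\cot(\theta/2)$, which ranges over all of $\RR$. Since $H$ is non-negative, it is constant. Now $H(\pi)\le2m/\delta$ by \eqref{eq:gapchar}. On the other hand, applying Lemma~\ref{lem:interlace} and \eqref{eq:P2} to $\omega T$ and letting $\omega\to1$ from below gives $\nu_{\theta_0}(-2\theta_0,\theta_0)\ge4/9-m\theta_0\gtrsim1$. So $H(\theta_0)\gtrsim\delta/\theta_0$ by \eqref{eq:P3} with $t=0$. Thus $\delta^2\lesssim m\theta_0$, which is to say that $N\lesssim mK^3$.

It remains to prove that $K\gtrsim N^{1/3}/\log N$. By \eqref{eq:eig} and Lemma~\ref{lem:symbol}(a) we have $|\phi_T(\lambda)|\le1/|\lambda|$ for $|\lambda|>1$. The rational function
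$$h=\frac{1-\phi_T}{1+\phi_T}$$
therefore has positive real part for $|\lambda|>1$, and it satisfies $h(1)=0$ and $h(\infty)=1$. Hence $\tau=h'(1)=-\phi_T'(1)/2$ is real, and the bound on $\phi_T$ along $(1,\infty)$ shows that $\tau\ge1/2$. The function $1/h(\lambda)-1/(\tau(\lambda-1))$ is bounded and holomorphic on the half-plane $\re\lambda\ge1$. Its real part is non-negative on the boundary, and hence throughout. It follows that
\begin{equation}\label{eq:julia}
|h(\lambda)|\le\frac{\tau|\lambda-1|^2}{\re\lambda-1},\quad\re\lambda>1.
\end{equation}

If $h(\lambda)=i\tan(\theta/2)$, then $\phi_T(\lambda)=e^{-i\theta}$ and so $\lambda\in\sigma(T(e^{i\theta}))$. By \eqref{eq:gapchar}, on the disc $|\lambda-1|<\delta$ the function $h$ has no poles and omits the set $\{iy:y\in\RR,\ |y|\ge1\}$. The complement of this set in $\CC$ is the image of $\DD$ under the conformal map $w\mapsto2w/(1-w^2)$, so the Schwarz lemma gives
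\begin{equation}\label{eq:koebe}
|h(\lambda)|\le4,\quad|\lambda-1|\le3\delta/4.
\end{equation}

Let $a=\delta/4$ and $L=\log(8/\delta)\ge5$, and consider the circles with centre $1+a$ and radii $a(1-1/L)$, $a(1+1/L)$ and $2a$. On the first we have $|h|\le\tau\delta L$ by \eqref{eq:julia}, and on the third $|h|\le4\le\tau\delta Le^L$ by \eqref{eq:koebe}. In Hadamard's three circles theorem the third circle receives weight $O(1/L)$. Hence $|h|\lesssim\tau\delta L$ on and inside the second circle, and in particular for $|\lambda-1|\le a/L$. By the Schwarz lemma there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:taylor}
|h(\lambda)-\tau(\lambda-1)|\le C_1\tau L^3\delta^{-1}|\lambda-1|^2,\quad|\lambda-1|\le a/L.
\end{equation}

Put $y=\tau^{-1}\tan(\theta_0/2)\le2\theta_0$ and $\xi=8C_1L^3y/\delta$. We claim that $\xi\ge\delta/2$, and in proving this we may assume that $\xi\le1$. The closed disc with centre $1+iy$ and radius $\xi y$ then lies in the region $|\lambda-1|\le2y\le a/L$, and on it the right-hand side of \eqref{eq:taylor} is at most $\tau\xi y/2$. By Rouch\'e's theorem the disc contains a point $\lambda$ with $h(\lambda)=i\tau y=i\tan(\theta_0/2)$. This point is an eigenvalue of $T(e^{i\theta_0})$ with $|\lambda|\ge1-\xi y\ge1-2\xi\theta_0$, and the claim follows from \eqref{eq:gapchar}.

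We conclude that $\delta^2\lesssim L^3\theta_0$, or equivalently that $N\lesssim K^3\log^3(160K)$. Since $K\le N$, this completes the proof.
\end{proof}

\begin{rem}
For fixed $m\ge2$ there are thus three regimes. Sustaining the rate $K/n$ until time $N$ requires $K\ge\frac12N^{1/2}$ for the family in Remark~\ref{rem:special}. The best $K$ is of order $N^{1/3}$ for the systems of Theorem~\ref{thm:char}, and of order $N^{1/(2m)}$ for general admissible systems. We leave open whether some logarithmic gain in Theorem~\ref{thm:char} can really be achieved when $m$ grows with $N$.
\end{rem}

\end{document}
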